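# Designing Sparse Redistribution Mechanisms: The Block Space Needed for Truthful Fee Rebates

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that returns fees as rebates can pay only the transactions in its block. For this reason, Damle, Padala and Gujar (AAMAS 2024) require their Transaction Fee Redistribution Mechanisms (TFRMs) to be truthful only for included users. We ask how much block space it takes to be truthful for everyone. We consider deterministic, efficient mechanisms, individually rational for users, that confirm $k$ of $m$ equal-sized transactions with fixed public labels. If rebates are anonymous, a positive worst-case guarantee requires including all $m$. Labels change this in two ways.

First, suppose rebates must reach confirmed users, with total rebates capped at $k$ times the $k$-th highest bid. Then $\lceil m/k\rceil-1$ spare slots are necessary for any positive guarantee. With $\lfloor m/k\rfloor$ spare slots we return a fraction $k/(m+k)$ of the fees, and no block size allows more than $k/m$.

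Second, suppose the miner is honest and payments may depend on the whole mempool. Then the Guo–Conitzer–Moulin optimum is attained exactly, without deficit, while paying at most **39 users** at each bid profile, provided $m>200k$. More generally, a number of recipients depending only on $\varepsilon$ suffices whenever $k\le(1/2-\varepsilon)m$.

## 1 Introduction

Public blockchains allocate scarce capacity through Transaction Fee Mechanisms (TFMs) [14]. An efficient and truthful TFM must collect fees, even if its designer has no wish to raise revenue. Redistribution mechanisms return part of this money without changing anyone's incentives.

**Transaction Fee Redistribution Mechanisms (TFRMs).** Damle, Padala and Gujar [6] bring redistribution to TFMs. Of the $m$ transactions in the mempool, a block includes $n$ and confirms $k$. Only included transactions can receive a rebate. They prove that an anonymous mechanism that pays only confirmed users returns nothing in the worst case. They therefore pay the $n$ highest bidders. An excluded user may then overbid to collect a rebate, so they weaken User Incentive Compatibility (UIC) to *restricted* UIC, which covers only included users.

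**Our Goal.** A block need not include the highest losing bids. It could spend its $n-k$ *spare slots* on whichever losers are owed money. We ask how many spare slots a TFRM needs in order to satisfy unrestricted UIC.

**Sparse Rebates: Challenges.** Under UIC, a user who is paid at one profile must be paid the same rebate whatever it bids. Each recipient at one profile thus occupies a slot at infinitely many others. The mechanism must choose few recipients at every profile, without consulting any user's bid when deciding whether to pay that user.

**Our Contributions.** All results concern deterministic, efficient, UIC mechanisms that are individually rational for users.

1. **Impossibility.** Anonymous rebates guarantee nothing if even one transaction is left out (Theorem 1). Now allow non-anonymous rebates within the budget of [6], and let the miner own up to $t$ confirmed transactions. A positive Resilient Redistribution Index (RRI) then needs $(t+1)(m-k)/k$ spare slots (Theorem 2). Neither result assumes linearity.

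2. **Card TFRM (C-TFRM).** An explicit mechanism meets this threshold to within one slot, for every $t<k$. For $t=0$, its RRI is within a factor $1+k/m$ of the best possible at any block size (Theorem 3).

3. **Sparse TFRM (S-TFRM).** Our main result assumes an honest miner and payments computed from the whole mempool. The worst-case optimal mechanism of Guo and Conitzer [8] and Moulin [13] can pay all $m$ users at once. We reproduce its total rebate *at every bid profile* with at most 39 recipients if $m>200k$. If $k\le(1/2-\varepsilon)m$, then $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ recipients suffice (Theorem 4). One recipient never does.

## 2 Related Work

**Transaction Fee Mechanism (TFM).** Roughgarden [14] formulates the incentive properties of TFMs. Chung and Shi [5] separate inclusion from confirmation. Shi, Chung and Wu [15] let a multi-party computation execute the mechanism. The closest work is [6], whose R-TFRM has RRI $k/n$ under restricted UIC.

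**Redistribution Mechanism (RM).** Bailey [2] and Cavallo [4] base each rebate on the revenue collected in the recipient's absence. Guo and Conitzer [8] and Moulin [13] find the worst-case optimal (WCO) mechanism for identical items. These mechanisms place no limit on the number of recipients. Faltings [7] pays a single user, but excludes that user from the allocation and so loses efficiency. Tsuruta et al. [16] study redistribution with false names. We know of no earlier bounds on the number of recipients that efficient, truthful redistribution needs.

**Techniques.** Aggarwal et al. [1] use hat-guessing strategies and flows to replace randomness by asymmetry in auctions. Our results are in that spirit. The Ramsey reduction to order-invariant rules is standard [12]. C-TFRM adapts the modular-sum strategy for the card trick described by Kleber [11]. S-TFRM borrows from unordered codes [3] and from routing through a random intermediate point [17].

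## 3 Preliminaries

**TFRM Model.** The users have fixed public labels $[m]=\{1,\dots,m\}$. User $i$ has a value $v_i\ge0$ for confirmation, bids $b_i\ge 0$, and has quasi-linear utility. We write $b_{(j)}$ for the $j$-th highest bid. Throughout, $1\le k\le m-2$ and $k\le n\le m$.

**Definition 1 (TFRM).** A TFRM deterministically maps each profile $\mathbf b$ to sets $C\subseteq I\subseteq[m]$ of confirmed and included users, with $|C|=k$ and $|I|\le n$, and to payments $p_i(\mathbf b)$. We require $p_i=0$ for $i\notin I$.

As in Definition 1 of [6], payments may depend on all of $\mathbf b$.

### 3.1 TFRMs: Desirable Properties

A TFRM is *allocatively efficient* (AE) if $C$ consists of $k$ highest bidders. It is *UIC* if truthful bidding is dominant for all $m$ users when the rules are followed. It is *IR$_u$* if truthful users never have negative utility. We call a TFRM with these three properties **admissible**.

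Let $\pi_i(\mathbf b_{-i})$ be the $k$-th highest bid among users other than $i$. The following form of the Groves characterization is standard.

**Claim 1.** *An AE TFRM is admissible if and only if $p_i=\mathbb 1[i\in C]\,\pi_i(\mathbf b_{-i})-r_i(\mathbf b_{-i})$ for some functions $r_i\ge0$.*

We call $r_i$ the *rebate*, and we call $i$ a *recipient* if $r_i>0$. Rebate functions fit a block of size $n$ exactly when every profile has at most $n-k$ unconfirmed recipients. They are *anonymous* if $r_i$ is one common function of the multiset of other bids.

Following [6], we use two budgets. *Miner IR* (IR$_{\mathbf M}$) requires $\sum_i r_i\le k\,b_{(k+1)}$. The weaker *Approx-IR$_{\mathbf M}$* requires $\sum_i r_i\le k\,b_{(k)}$.

### 3.2 Redistribution Indices

**Definition 2 (RI and RRI).** For $0\le t<k$, let

$$
e_{\mathsf{wc}}=\inf_{\mathbf b}\frac{\sum_i r_i}{k\,b_{(k+1)}},\qquad
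\hat e_t=\inf_{\mathbf b}\ \min_{S\subseteq C,\ |S|\ge k-t}\frac{\sum_{i\in S}r_i}{|S|\,b_{(k+1)}},
$$

where both infima range over profiles with $b_{(k+1)}>0$.

The index $\hat e_t$ is the share of fees returned to genuine users when the miner may own all unconfirmed bids and up to $t$ confirmed ones. The case $t=0$ is the quantity optimized in the linear program for R-TFRM in [6].

WCO [8, 13] is admissible for $n=m$ and satisfies IR$_{\mathbf M}$. Its total rebate is linear in the sorted bids. With $N=m-1$, its index is

$$
e^*=1-L,\qquad L=\binom Nk\Big/\sum_{j=k}^{N}\binom Nj .
$$

## 4 Small Blocks: Impossibility of Strictly Positive Rebate Guarantees

Theorem 2 of [6] rules out anonymous rebates paid only to confirmed users. In fact, anonymity fails as soon as the block omits anyone.

**Theorem 1 (Anonymous Impossibility).** *If $n<m$, every admissible TFRM with anonymous rebates pays no rebate at some profile of distinct positive bids. Hence $e_{\mathsf{wc}}=\hat e_t=0$.*

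We therefore let rebates depend on labels. Rebates to confirmed users still require space.

**Theorem 2 (RRI Impossibility).** *Let $\bar a=k(n-k)/(m-k)$ and $0\le t<k$. Consider an admissible TFRM that satisfies Approx-IR$_{\mathbf M}$. If $\bar a<t+1$, then $\hat e_t=0$. Otherwise,*

$$
\hat e_t\le\frac km\cdot\frac{1-t/\bar a}{1-t/k}.
$$

*Proof Sketch.* Ramsey's theorem gives nearly equal bids on which each rebate essentially depends only on the order of the other users. In a random order, being paid is then independent of being confirmed. So each confirmed recipient comes with $(m-k)/k$ unconfirmed ones on average. Appendix A proves both theorems. ∎

In particular, when $n<m$, the index $k/n$ of R-TFRM cannot be kept under unrestricted UIC.

## 5 C-TFRM: A Truthful TFRM with Near-Optimal RRI

Fix an integer $a\in[k]$, and put $\ell=\lceil a(m-k+1)/k\rceil$ and $\gamma=k/(a+\ell)$. Rank users by bid, breaking ties by label. Let $S_i$ be the $k-1$ highest-ranked users other than $i$, and let

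$$
y_i=i+\sum_{j\in S_i}j-|\{j\in S_i:j<i\}|.
$$

Call $i$ *selected* if $\lfloor ay_i/k\rfloor>\lfloor a(y_i-1)/k\rfloor$. For $a=1$, this says that $k$ divides $y_i$.

> **C-TFRM**
> 1. *Confirmation Rule.* Confirm the $k$ highest-ranked users.
> 2. *Inclusion Rule.* Include all confirmed users and all selected users.
> 3. *Payment Rule.* Charge as in Claim 1, with $r_i=\gamma\pi_i$ if $i$ is selected and $r_i=0$ otherwise.

**Theorem 3.** *If $n\ge\min\{m,k+\ell\}$, then C-TFRM is an admissible TFRM and satisfies Approx-IR$_{\mathbf M}$. For every $0\le t<a$,*

$$
\hat e_t\ \ge\ \gamma\,\frac{a-t}{k-t}\ \ge\ \frac{k}{m+k}\cdot\frac{1-t/a}{1-t/k}.
$$

Appendix B gives the proof. Taking $a=t+1$ matches the threshold of Theorem 2 to within one slot. For $t=0$, the two thresholds are $\lceil m/k\rceil-1$ and $\lfloor m/k\rfloor$ spare slots. They coincide unless $k$ divides $m$.

**Example 1.** Let $m=100{,}000$ and $k=3{,}000$. With 32 spare slots, every admissible TFRM within the budget has $\hat e_0=0$. With 33, C-TFRM returns $1/34\approx2.94\%$ of the fees. Including the entire mempool cannot yield more than $3\%$.

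The payments of included users depend only on their labels and on the top $k+1$ bids and their labels. One further slot, for the price-setting bid, therefore makes them computable from the block alone.

## 6 S-TFRM: Worst-case Optimal Redistribution with Constantly Many Recipients

We now count rebates to all users and impose IR$_{\mathbf M}$. The dependence on the size of the mempool disappears.

**Theorem 4.** *Suppose that either*

*(a) $m>200k$, and put $s=39$; or*

*(b) $k\le(1/2-\varepsilon)m$ with $0<\varepsilon<1/2$, and put $s=25q^3$, where $q$ is the least integer $q\ge100$ with $20\ln q\le\varepsilon q$.*

*Then, for $n=\min\{m,k+s\}$, there is an admissible TFRM satisfying IR$_{\mathbf M}$ that has at most $s$ recipients at every profile. Its total rebate equals that of WCO at every profile. In particular, $e_{\mathsf{wc}}=e^*$, which is optimal for every block size.*

For fixed $\varepsilon$, the unreturned share $1-e^*$ is exponentially small in $m$. By comparison, running WCO on the $k+39$ highest bids gives only restricted UIC, and its index is at most $38/(k+1)$.

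**Optimal Totals.** Call $Z\subseteq[m]$ with $|Z|>k$ *light* if $|Z|-k$ is odd, and *heavy* otherwise. Let $T(Z)$ equal $e^*$ on light sets, $1$ on heavy sets, and $0$ when $|Z|\le k$. The upper bound in the next claim is that of [8, 13].

**Claim 2.** *Every admissible TFRM satisfying IR$_{\mathbf M}$ has $e_{\mathsf{wc}}\le e^*$. Equality forces the total rebate $kT(Z)$ at the $0/1$ profile $\mathbf 1_Z$. If no profile has two or more recipients, then $e_{\mathsf{wc}}=0$.*

**Flows.** An *edge* is an ordered pair of subsets of $[N]$, both of size at least $k$, that differ in one element. This element is its *direction*. A *chain* is a family of nested sets. It *meets* an edge if it contains an endpoint.

**Definition 3 (Feasible Flow and Width).** A nonnegative flow on the edges is *feasible* if:

- every $k$-set has inflow $0$ and outflow $e^*$;
- every larger set $X$ has $\mathrm{in}(X)-\mathrm{out}(X)=L$ and $\mathrm{in}(X)\le1$.

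Its *width* is the maximum, over chains, of the number of distinct directions among the positive-flow edges that the chain meets.

**Claim 3.** *A feasible flow of width $\omega$ yields rebates $r_i(\mathbf b_{-i})\ge0$ with at most $\omega+1$ recipients at every profile, and with*

$$
\sum_i r_i=k\int_0^\infty T(\{j:b_j>y\})\,dy. \tag{1}
$$

**Claim 4.** *Under (a), there is a feasible flow of width at most $38$. Under (b), if $N\ge q^3$, there is one of width at most $24q^3$.*

*Proof Sketch.* From each set we start a random walk that overwrites the coordinates segment by segment. All walks end in the same distribution. Running them forward from the $k$-sets and backward into the larger sets delivers exactly the required amounts. Each walk marks its current segment so that distant stages are incomparable under inclusion. A chain therefore meets at most three stages. Adding elements ahead of the overwriting keeps the congestion below 1. Appendix C has the complete proofs. ∎

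S-TFRM uses the rebates obtained from these two claims. The walks serve only to define the flow, so the mechanism is deterministic.

**Discussion on Sparse TFRMs.** S-TFRM needs an honest miner or enforced execution, as in [15]. Its rebates cannot in general be checked from the block alone, and we do not claim that they are efficiently computable. Both of our mechanisms assume that the set of labels is fixed.

The timing of any randomness also matters. If inclusion itself may be random and users are risk-neutral, one can pay the whole total to a single user $i$, drawn with probability proportional to $r_i$. Theorem 4 obtains sparsity without such a lottery. Randomizing payments *after* the block is fixed, as R$^2$-TFRM does in [6], does not escape Theorems 1 and 2. Their proofs apply unchanged to expected rebates.

## 7 Conclusion

Limited block space does not by itself force a TFRM to give up UIC, although it does force the TFRM to give up anonymity. Guaranteeing rebates to confirmed users within the budget of [6] takes about $m/k$ spare slots. With an honest miner, optimal redistribution to the users as a whole takes only constantly many, as long as $k/m$ stays bounded below $1/2$.

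**Future Work.** For $m>200k$, the least sufficient number of recipients lies between 2 and 39, and we leave its exact value open. We also leave open the range $k\ge m/2$, and the best $e_{\mathsf{wc}}$ when payments must be computable from the block.

## A Proofs for Results from Sections 3 and 4

### A.1 Proof of Claim 1

Fix $\mathbf b_{-i}$. By UIC, all winning bids of $i$ carry one payment, and all losing bids carry one payment. If both kinds exist, values at and near $\pi_i$ force the two payments to differ by $\pi_i$. This gives the stated form. A truthful user has utility $(v_i-\pi_i)^++r_i$, so IR$_u$ is equivalent to $r_i\ge0$. Conversely, under this form each user faces a posted price and an unconditional rebate, so truthful bidding is dominant. ∎

### A.2 Proof of Theorem 1

We use Ramsey's theorem in the following form. If the $(m-1)$-subsets of an infinite set are finitely colored, then some $m$-set has all its $(m-1)$-subsets of one color.

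Color each $(m-1)$-subset of $[1,2]$ by whether the common rebate function is positive on it. Use the resulting $m$-set as the bid profile. Either all users are recipients or none is. The first case requires $n=m$. ∎

### A.3 Proof of Theorem 2

Suppose $\hat e_t>0$, and fix $\delta>0$. For bids in $[1,1+\delta]$, all rebates lie in $[0,k(1+\delta)]$.

Color each $(m-1)$-subset $H$ of this interval by a finite list. For every user $i$ and every ordering of the other users, the list records $\mathbb 1[r_i>0]$ and $\lfloor r_i/\delta\rfloor$ when those users bid the elements of $H$ in that order. There are finitely many colors. Take the $m$-set given by Ramsey's theorem, and assign its elements to the users uniformly at random.

The two quantities recorded for $i$ now depend only on the relative order of the other users. The rank of $i$ is uniform and independent of that order. Hence they are independent of the event $i\in C$, which has probability $k/m$.

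Let $A$ be the number of confirmed recipients, and let $Q$ be their total rebate. Independence gives

$$
\frac{\mathbb E A}{k}=\frac{\mathbb E[\text{number of unconfirmed recipients}]}{m-k}\le\frac{n-k}{m-k},
$$

so $\mathbb EA\le\bar a$. It also gives

$$
\mathbb EQ\le\frac km\,\mathbb E\sum_i\delta\lfloor r_i/\delta\rfloor+k\delta\le\frac{k^2(1+\delta)}m+k\delta .
$$

Let $S$ be $C$ without its $t$ best-paid members. If $A\le t$, then $S$ receives nothing, contradicting $\hat e_t>0$. So $A\ge t+1$ always, and therefore $\bar a\ge t+1$.

Moreover, $S$ receives at most $Q(1-t/A)$, and $b_{(k+1)}\ge1$. Thus $Q\ge\hat e_t(k-t)A/(A-t)$. The function $x/(x-t)$ is convex and non-increasing for $x>t$. By Jensen's inequality,

$$
\mathbb EQ\ge\hat e_t(k-t)\frac{\bar a}{\bar a-t}.
$$

Combine the two bounds on $\mathbb EQ$ and let $\delta\to0$. ∎

## B Proofs for Results from Section 5

### B.1 Proof of Theorem 3

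Neither $S_i$ nor $\pi_i$ depends on $b_i$. By Claim 1, admissibility follows once the block is shown to fit.

The increments of $\lfloor ay/k\rfloor$ are 0 or 1. By telescoping, any $M$ consecutive values of $y$ contain at most $\lceil aM/k\rceil$ selected values. They contain exactly $a$ when $M=k$.

*Confirmed users.* If $i\in C$, then $S_i=C\setminus\{i\}$, so $y_i=\sum_{j\in C}j-|\{j\in C:j<i\}|$. These are $k$ consecutive integers. Hence exactly $a$ confirmed users are selected, and each receives $\gamma b_{(k+1)}$.

*Unconfirmed users.* If $i\notin C$, then $S_i$ is the set $U$ of the $k-1$ highest-ranked users. The map $i\mapsto i-|\{j\in U:j<i\}|$ is a bijection from $[m]\setminus U$ to $[m-k+1]$. Hence at most $\ell$ unconfirmed users are selected, and each receives $\gamma b_{(k)}$.

The block therefore fits, and $\sum_ir_i\le\gamma(a+\ell)b_{(k)}=kb_{(k)}$.

A set $S\subseteq C$ with $|S|\ge k-t$ contains at least $|S|-(k-a)$ selected users. They form at least a fraction $(a-t)/(k-t)$ of $S$, which proves the first bound. The second follows from $a+\ell=\lceil a(m+1)/k\rceil\le a(m+k)/k$. ∎

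## C Proofs for Results from Section 6

Every $X\subseteq[N]$ has two *lifts*, $X$ and $X\cup\{m\}$. If $|X|>k$, one lift is light and the other is heavy. We call them $X^{\mathrm l}$ and $X^{\mathrm h}$. If $|X|=k$, then $X^{\mathrm l}=X\cup\{m\}$ is light and the other lift has size $k$. Consequently, there are $\sum_{j\ge k}\binom Nj$ light sets and $\sum_{j>k}\binom Nj$ heavy sets. The ratio of the second number to the first is $e^*$.

### C.1 Proof of Claim 2

Let $k\tilde T(Z)$ be the total rebate at $\mathbf 1_Z$. By IR$_{\mathbf M}$, $\tilde T(Z)=0$ for $|Z|\le k$. For all other sets, $e_{\mathsf{wc}}\le\tilde T(Z)\le1$.

Each $r_i$ ignores $b_i$, so $\sum_Z(-1)^{|Z|}\tilde T(Z)=0$. Thus $\tilde T$ has the same sum over light sets as over heavy sets. This gives $e_{\mathsf{wc}}\le e^*$, with equality only if $\tilde T=T$.

Now suppose $e_{\mathsf{wc}}>0$ and every profile has at most one recipient. Each $Z$ with $|Z|>k$ then has exactly one recipient $i$. The same user is paid at $Z\triangle\{i\}$, which must therefore also have more than $k$ elements. This pairs the light sets bijectively with the heavy sets. Their numbers differ, a contradiction. ∎

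### C.2 Proof of Claim 3

We put weights on pairs of subsets of $[m]$ that differ in one element.

- For an edge $(X,Y)$ with positive flow and direction $i$, the sets $X^{\mathrm l}$ and $Y^{\mathrm h}$ differ exactly in $i$. Give this pair the flow on the edge.
- For $|X|>k$, give $\{X,X\cup\{m\}\}$ the weight $1-\mathrm{in}(X)\ge0$.
- Give all other pairs weight zero.

For $|X|>k$, the total weight at $X^{\mathrm h}$ is $\mathrm{in}(X)+1-\mathrm{in}(X)=1$. The total at $X^{\mathrm l}$ is $\mathrm{out}(X)+1-\mathrm{in}(X)=e^*$. For $|X|=k$, the total at $X^{\mathrm l}$ is $e^*$. Sets of size at most $k$ carry no weight. So the total weight at every $Z$ is $T(Z)$.

Let $Z_y=\{j:b_j>y\}$, and define

$$
r_i=k\int_0^\infty \mathrm{weight}\big(\{Z_y\setminus\{i\},\,Z_y\cup\{i\}\}\big)\,dy .
$$

This is nonnegative and independent of $b_i$. Summing over $i$ gives (1). A recipient other than $m$ is the direction of a positive-flow edge met by the chain $\{Z_y\setminus\{m\}:y\ge0\}$. There are at most $\omega$ such directions. ∎

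### C.3 Tools for Claim 4

**Lemma 1.** *Let $G$ be a finite set. Let $\alpha,\beta\ge1$ and $j\ge0$ be integers with $\alpha(j+1)\le\beta(|G|-j)$. There are maps $\psi_1,\dots,\psi_\alpha$, each adding one element of $G$ to every $j$-subset of $G$, such that every $(j+1)$-set equals $\psi_x(D)$ for at most $\beta$ pairs $(x,D)$.*

*Proof.* By double counting, a family $\mathcal D$ of $j$-sets has at least $|\mathcal D|(|G|-j)/(j+1)\ge\alpha|\mathcal D|/\beta$ supersets of size $j+1$. Apply Hall's theorem [9] to $\alpha$ copies of each $j$-set and $\beta$ copies of each $(j+1)$-set. ∎

**Walks.** Partition $[N]$ into *segments* $B_1,\dots,B_h$. Put $G_\tau=B_{\tau+1}\cup\dots\cup B_h$, so that $G_0=[N]$. Each segment has a set of at least two *flags* $F_\tau\subseteq B_\tau$, one of which is called $c_\tau$.

A set $X$ is *open at $\tau$* if $X\cap F_\tau=\{c_\tau\}$. It is *closed at $\tau$* if $X\cap F_\tau$ is a different singleton. Each segment also has a *code* $\mathcal C_\tau$, a nonempty family of subsets of $B_\tau$ that are open at $\tau$.

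A walk changes one element per move. It runs through stages $\tau=1,\dots,h$, each with three steps.

1. **Pad.** Add elements of $G_\tau$, according to a rule specified below.
2. **Rewrite.** Draw a uniform member of $\mathcal C_\tau$. Change $X\cap B_\tau$ into it, treating the coordinates in a fixed order.
3. **Close** (if $\tau\ge2$). Add a uniform element of $F_{\tau-1}\setminus\{c_{\tau-1}\}$, then remove $c_{\tau-1}$.

The distribution of the final set does not depend on the starting set.

Start *source walks* of mass $e^*$ from every $k$-set. Start *sink walks* of mass $L$ from every larger set. By the definition of $L$, the two kinds have equal total mass. The *traffic* at $X$ is the mass-weighted expected number of visits to $X$.

**Lemma 2.** *Suppose that walks visit only sets of size greater than $k$, apart from the starting points of source walks. Suppose also that the traffic at each such set is at most 1. Then the source walks, together with the reversed sink walks, form a feasible flow.*

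*Proof.* The two kinds of walks end in equal measures, so their contributions at the final sets cancel. Hence inflow minus outflow is $-e^*$ at each $k$-set and $L$ at each larger set. No flow enters a $k$-set. The inflow at a larger set is at most its traffic. ∎

**Lemma 3.** *Among the stages $\tau\ge2$, a chain meets edges of at most two, and these are consecutive. It meets padding edges of at most one of them.*

*Proof.* Every set that occurs in stage $\tau\ge2$, including the first and the last, is closed at $1,\dots,\tau-2$. It is also open at $\tau-1$ or at $\tau$. Every set in a stage $\sigma\ge\tau+2$ is closed at both $\tau-1$ and $\tau$. An open set and a closed set are incomparable, which proves the first statement.

The endpoints of a padding edge of stage $\tau$ are open at $\tau-1$, while all sets of stage $\tau+1$ are closed there. This proves the second. ∎

### C.4 Proof of Claim 4 under (a)

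Let $R=\lceil\log_2\binom Nk\rceil+4$. Since $\binom Nk\ge2^k$, we have $R\ge k+4$. Put $c=N/k\ge200$. From $\binom Nk\le(\mathrm ec)^k$ we obtain

$$
12R+9k+8\le k\big(12\log_2(\mathrm ec)+77\big)\le N. \tag{2}
$$

Take $h=\lfloor N/3\rfloor\ge4R$ segments. All have size three, except that the last has size at most five. Give each segment three flags, and let $\mathcal C_\tau=\{\{c_\tau\}\}$.

**Launch.** Before stage 1, a source walk applies one of three maps, chosen uniformly, from Lemma 1 with $G=[N]$, $j=k$ and $(\alpha,\beta)=(3,1)$. Each $(k+1)$-set receives source mass at most $1/3$.

**Padding Rule.** Padding occurs only in stages $\tau\le R$. By (2), Lemma 1 applies to $G_\tau$ with $(\alpha,\beta)=(8,1)$ for every $j\le k+\tau$. It gives injections $\psi_P$ with disjoint images, indexed by the eight sets $P\subseteq B_\tau$.

Put $P=X\cap B_\tau$ and $D=X\cap G_\tau$. While $|D|<k+\tau$, replace $D$ by $\psi_\emptyset(D)$. Then, if $|D|=k+\tau$, replace $D$ by $\psi_P(D)$.

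By induction, each stage $\tau\le R$ begins with $|X\cap G_{\tau-1}|\ge k+\tau$, and its padding ends with $|X\cap G_\tau|\ge k+\tau+1$. In later stages, the first $R\ge k+1$ segments are nonempty. So the size condition of Lemma 2 holds.

**Traffic.** Charge each visit to the stage of the next move, and charge the final visit to stage $h+1$. If a visit to $X$ is charged to $\tau\ge2$, then $\tau-1$ is the least index $\sigma$ with $c_\sigma\in X$. So visits to $X$ are charged to stage 1 and to at most one other stage. No coordinate changes twice within a stage, so a walk visits $X$ at most once per stage.

*Stages $\tau>R$.* The first $\tau-2$ segments carry independent fair choices of flag. A walk therefore visits $X$ with probability at most $2^{1-R}$. Each kind of walk has total mass at most $\binom Nk\le2^{R-4}$. So each kind contributes at most $1/8$.

*Source walks, $\tau\le R$.* These begin the stage with exactly $k+\tau$ elements in $G_{\tau-1}$. Any set $X$ that occurs in the stage determines the stage's initial pair $(P,D)$, as follows.

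- If $|X\cap G_\tau|\le k+\tau$, then $P=X\cap B_\tau$.
- Otherwise $X\cap G_\tau$ lies in the image of $\psi_P$, which identifies $P$.

In both cases we know $|D|=k+\tau-|P|$, and we recover $D$ by inverting the injections. In the second case we used only $X\cap G_\tau$. By induction, $X$ determines the $(k+1)$-set reached by the launch. The contribution is thus at most $1/3$.

*Sink walks, $\tau\le R$.* Suppose a walk from $Y$ visits $X$ in stage $\tau$. Then $Y\cap G_\tau\subseteq X\cap G_\tau$. If the inclusion is strict, then padding has occurred, and so $|X\cap G_\tau|\le k+\tau+1$. Hence there are at most $2^{3\tau}2^{k+\tau+1}$ possible sets $Y$. Each has mass $L\le2^{1-N}\binom Nk\le2^{R-3-N}$. By (2), the contribution is at most $2^{5R+k-2-N}\le1/8$.

The traffic is at most $2(1/3+1/8)<1$, so Lemma 2 applies.

**Width.** Fix a chain. It meets at most four launch directions: three leaving its $k$-set and one entering its $(k+1)$-set.

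Consider the padding edges of one stage $\tau$. Their endpoints satisfy $k+\tau-3\le|D|\le k+\tau+1$. The chain has at most one trace $D$ on $G_\tau$ of each size, and at most four traces $P$ on $B_\tau$. The padding edges that leave the chain therefore have at most $3+4$ directions. Those that enter it have at most four, since preimages are unique. This gives 11 in all.

Stage 1 thus contributes at most $11+3$ directions. By Lemma 3, the other stages contribute the padding of one stage and the coordinates of three consecutive segments. This is at most $11+9$. If $B_h$ is one of these segments, then neither stage pads, and they contribute at most 11. The width is at most $4+14+20=38$. ∎

### C.5 Proof of Claim 4 under (b)

Put

$$
\rho=1-1/q,\qquad W=2q^2,\qquad d=\lceil9q\ln q\rceil,\qquad \Lambda_\tau=k+W+(\tau+1)d .
$$

Then $\rho^d\le q^{-9}$, $d\le10q\ln q$ and $W+2d+1\le4q^2$.

Choose segments with sizes between $q^2$ and $W$, so that $h\le N/q^2$. Give each segment two flags. For a segment of size $w$, let $\mathcal C_\tau$ consist of all its open subsets of size $\lceil w/2\rceil$. Their number is a central binomial coefficient, so

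$$
|\mathcal C_\tau|=\binom{w-2}{\lceil(w-2)/2\rceil}\ge\frac{2^{w-2}}{w-1}\ge\frac{2^w}{8q^2}. \tag{3}
$$

**Padding Rule.** While $|X|<\Lambda_\tau$, apply to $D=X\cap G_\tau$ a uniformly chosen map from Lemma 1 with $(\alpha,\beta)=(q,q-1)$.

We check that the lemma applies. Since $N\ge q^3$, we have $W\le2N/q$ and $(h+1)d\le11N\ln q/q$. Also $k\le N/2+1/2-20N\ln q/q$. Therefore

$$
\Lambda_\tau\le\frac N2+\frac12+\frac{2N}q-\frac{9N\ln q}q\le\frac N2-\frac{3N}{2q}\le\frac\rho2(N-W).
$$

Let $u=|B_1|+\dots+|B_{\tau-1}|$. During padding, at least $u/2$ elements of $X$ lie in these segments. So whenever a padding move is required,

$$
|D|+1\le\Lambda_\tau-\frac u2\le\frac\rho2(N-W-u)\le\frac\rho2|G_\tau|\le\rho\,(|G_\tau|-|D|).
$$

This is the hypothesis of Lemma 1. For each padding move, the transition probabilities into any one set sum to at most $\rho$.

After the padding of stage $\tau$, and through the padding of stage $\tau+1$, every set has size at least $\Lambda_\tau-W=k+(\tau+1)d$. This gives the size condition of Lemma 2. It also shows that the endpoints of the padding edges of one stage have at most $W+2d+1\le4q^2$ different sizes.

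**Width.** A chain contains at most $4q^2$ endpoints of padding edges of a given stage. Each is incident to at most $2q-1$ such edges. Rewriting and closing use at most $W+2\le4q^2$ further directions. So one stage contributes at most $8q^3$ directions. By Lemma 3, the width is at most $24q^3$.

**Mass Bound.** Treat the two kinds of walks separately. Put $(\lambda,K_1)=(\rho,1)$ for source walks and $(\lambda,K_1)=(1,L)$ for sink walks. We show by induction that the mass at $X$ at the start of stage $\tau$ is at most

$$
K_\tau\lambda^{|X|-k},\qquad\text{where } K_\tau=K_1q^{5(\tau-1)}. \tag{4}
$$

This holds for $\tau=1$.

A padding move increases the size by one, and its transition probabilities into a set sum to at most $\rho\le\lambda$. So (4) also bounds the mass at $X$ after exactly $j$ padding moves. There are at most $4q^2$ values of $j$. Hence both the traffic during padding and the mass $\nu(X)$ at the end of padding are at most $4q^2K_\tau\lambda^{|X|-k}$.

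Let $w=|B_\tau|$. By (3), the mass at $X$ after rewriting is at most

$$
\frac1{|\mathcal C_\tau|}\sum_{P\subseteq B_\tau}\nu\big((X\setminus B_\tau)\cup P\big)
\le32q^4K_\tau\lambda^{|X|-k}\cdot\lambda^{-1/2}\left(\frac{(1+\lambda)^2}{4\lambda}\right)^{w/2}.
$$

We have $(1+\lambda)^2/(4\lambda)\le1+1/(2q^2)$ and $w/2\le q^2$. So the last two factors have product at most $\rho^{-1/2}\sqrt{\mathrm e}\le2$. Closing is injective and preserves size. Since $64q^4\le q^5$, this proves (4) for stage $\tau+1$.

**Traffic.** The measure $\nu$ is supported on sets of size at least $\Lambda_\tau$, so $\max\nu\le4q^2K_\tau\lambda^{\tau d}$.

Suppose $i$ coordinates of $B_\tau$ have been treated. A given set then has at most $2^i$ possible origins. At most $2^{w-i}$ members of the code agree with it on those coordinates. By (3), its mass is at most $8q^2\max\nu$. The same bound holds after each closing move.

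Set aside the stage-1 padding of the source walks. Otherwise, the traffic at any set in stage $\tau$ is at most

$$
\big(4q^2+32q^4(W+2)\big)K_\tau\lambda^{\tau d}\le K_1q^{7\tau}\lambda^{\tau d}.
$$

In the padding set aside, a set $X$ with $|X|>k$ can be reached only after exactly $|X|-k$ moves. Its traffic there is at most $\rho$. The source traffic is therefore at most

$$
\rho+\sum_{\tau\ge1}q^{-2\tau}\le1-\frac1{2q}.
$$

The sink traffic is at most $2Lq^{7h}$. Since $N/2-k\ge\varepsilon N/2$, Hoeffding's inequality [10] gives

$$
L\le2^{1-N}\binom Nk\le2\exp(-\varepsilon^2N/2)\le2q^{-200h}.
$$

The last step uses $\varepsilon\ge20\ln q/q$ and $h\le N/q^2$. So the sink traffic is below $1/(2q)$, and Lemma 2 applies. ∎

### C.6 Proof of Theorem 4

In case (b) with $N<q^3$, we have $m\le s$, and we use WCO itself.

Otherwise, Claims 3 and 4 give rebates with at most $s$ recipients. Confirm $k$ highest bidders, include them together with all recipients, and charge as in Claim 1. This is an admissible TFRM.

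The set $\{j:b_j>y\}$ has more than $k$ elements exactly when $y<b_{(k+1)}$. Hence (1) gives

$$
e^*k\,b_{(k+1)}\le\sum_ir_i\le k\,b_{(k+1)}.
$$

So IR$_{\mathbf M}$ holds. By Claim 2, $e_{\mathsf{wc}}=e^*$, and this is optimal.

Finally, Claim 2 shows that WCO also pays the total $kT(Z)$ at each profile $\mathbf 1_Z$. Its total is linear in the sorted bids, so it too is given by (1) at every profile. ∎
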